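# THE WORST-CASE ERROR OF GREEDY MULTI-STEP VALUE ITERATION IN DETERMINISTIC MDPS IS A POISSON TAIL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy Multi-Step Value Iteration (GM-VI) backs up the largest of the first $N$ bootstrapped returns along a behavior trajectory. It is known to be fast when the behavior acts optimally. We bound its speed for every fixed stationary behavior policy, in finite deterministic MDPs with synchronous updates and pessimistic initialization.

Suppose the behavior completes an $\epsilon$-optimal episode within $JN$ steps with probability $p$, and define $\Lambda$ by $\Pr(\mathrm{Poi}(\Lambda)<J)=p$. After $k\ge J$ iterations, the error at the starting pair is at most $\epsilon+\gamma^k\Delta\Pr(\mathrm{Poi}(\Lambda)\ge k)$, where $\Delta$ is the initial error. Thus $O(J+\ln(1/p))$ iterations reduce it to $\epsilon$ plus any fixed fraction of $\Delta$, for every discount $\gamma$. Examples with large $N$ and $\gamma$ near 1 show that the Poisson tail cannot be lowered for any $p$, $J$ or $k$.

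When the lookahead covers the episode and $p\to0$, a sampled version is worst-case optimal within a factor 2.1 among all rules that pass information only along the same number of behavior rollouts. On a line of length $n$ with uniformly random behavior and $\gamma$ near 1, GM-VI with unlimited lookahead needs $O(\log n)$ iterations. Its successors that maximize outside the expectation need $\Omega(n)$.

## 1 INTRODUCTION

Multi-step returns carry reward information across many transitions in one update. With off-policy data they also carry the mistakes of the behavior policy. GM-VI (Anonymous, n.d., cited below as [GM]) responds by inspecting the whole trajectory and then bootstrapping at the step that gives the largest return.

The speed of this rule is understood mainly at two extremes. For arbitrary behavior, [GM] gives the one-step rate $\gamma$. For optimal behavior it gives $\gamma^N$. Its intermediate rate $\gamma^2$, and the rates $\gamma^{n+1}$ of Wang et al. (2021), require a behavior policy that is exactly optimal on prescribed states. These results predict no gain from a noisy policy that solves the task only occasionally, which is the usual situation with sparse rewards.

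We determine how far the guarantee can be improved in deterministic MDPs, starting from an underestimate of $Q^*$. The relevant quantity is the probability $p$ that a behavior rollout is nearly optimal, and it enters only through $\ln(1/p)$. For example, take unlimited lookahead and a behavior that is $\epsilon$-optimal once in a million episodes. Thirty iterations leave an error below $\epsilon+2\cdot10^{-4}\Delta$, however long the episodes are.

Our main result is a Poisson tail bound for every lookahead $N$ (Theorem 1), with examples that approach it for large $N$ and $\gamma$ near 1 (Theorem 2). Finite lookahead is the difficult case, because each backup must choose its step size without seeing how the episode ends. We also give a lower bound for individual goal-reaching tasks (Theorem 3), nearly matching bounds for sampled backups (Theorems 4 and 5), and an exponential separation from later operators (Theorem 6).

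## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESSES

We consider a finite deterministic MDP with successor $\mathcal T(s,a)$, reward $r(s,a)$, discount $\gamma\in(0,1)$ and optimal value function $Q^*$. Terminal states, if there are any, are absorbing and have zero reward. All value functions vanish on them. A *goal task* pays 1 on entering a terminal goal state and 0 otherwise.

The behavior $\mu$ is a stationary, possibly randomized policy. A *rollout* from $(s_0,a_0)$ draws $a_t\sim\mu(\cdot|s_t)$ for $t\ge1$. Its $M$-step return is

$$G_M^q=\sum_{t=0}^{M-1}\gamma^tr(s_t,a_t)+\gamma^M\max_bq(s_M,b).$$

Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables. For $\lambda\ge0$ write

$$F_k(\lambda)=\Pr(\mathrm{Poi}(\lambda)\ge k)=\Pr(\Gamma_k\le\lambda),\qquad F_0\equiv1.$$

### 2.2 MULTI-STEP VALUE ITERATION

**Maximum Inside the Expectation.** For $1\le N\le\infty$, the operator of [GM] is

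$$(\mathcal G_\mu^Nq)(s_0,a_0)=\mathbb E\Big[\sup_{1\le M\le N}G_M^q\Big].\tag{1}$$

More generally, $\mathcal G^N_{\mathcal P}$ first draws the behavior from a distribution $\mathcal P$. Related uses of multi-step returns appear in Wright et al. (2013), He et al. (2017) and Abraham et al. (2026). Unless stated otherwise,

$$Q^{(k+1)}=\mathcal G^N_\mu Q^{(k)},\qquad Q^{(0)}\le Q^*,\qquad e_k=Q^*-Q^{(k)},\qquad\Delta=\|e_0\|_\infty>0.$$

Determinism is needed, although [GM] states its fixed-point theorem without it. In a two-step, one-action episode with rewards $0$ and a fair $\pm1$, we have $Q^*=0$, but $\mathcal G^2_\mu Q^*=\gamma/2$ at the start.

**Maximum Outside the Expectation.** The Greedy-Step operator (Wang et al., 2021) and the Highway operators (Wang et al., 2024) compare the expected returns $\mathbb EG^q_M$. This preserves $Q^*$ in stochastic MDPs. Section 5 shows what it costs in deterministic ones.

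**Recent Variants.** Xu et al. (2026) gate the return at each logged action. Ghanem & Ghogho (2026) obtain a $\gamma^n$-contraction from an expectile, with a fixed point that can differ from $Q^*$. Yang et al. (2026) bound one multi-step update by the suboptimality of a fixed logged path. We know of no earlier bound for (1) in terms of the behavior's success probability.

### 2.3 SPLITTING AND REWINDING

Restarting a simulation from a promising prefix is a classical way to reach rare events (Aldous & Vazirani, 1994), recently studied for language models by Azarmehr et al. (2026). In idealized adaptive multilevel splitting, the number of restarts is Poisson with mean proportional to $\ln(1/p)$ (Guyader et al., 2011; Bréhier et al., 2015). For trajectories, that analysis uses continuous paths run to termination, and the algorithm is given the conditional success probability.

Our case $J=1$ transfers this known law to (1), which is given no such function. To our knowledge, the extremal law for bounded lookahead, $J>1$, is new. Its proof uses the tangent-line martingales of Azéma & Yor (1979).

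## 3 GREEDY MULTI-STEP BACKUPS AS REWINDING

Fix a *root* pair $(s_0,a_0)$. A *history* $h=(a_1,\dots,a_t)$ has depth $|h|=t$ and determines the states it visits. Let $d(s,a)=\max_bQ^*(s,b)-Q^*(s,a)\ge0$, and define

$$R(h)=\sum_{i=1}^t\gamma^id(s_i,a_i),\qquad W_k(h)=R(h)+\gamma^te_k(s_t,a_t).$$

Here $R(h)$ is the regret already incurred, and $W_k(\emptyset)=e_k(s_0,a_0)$.

Extend $h$ by behavior actions to get $h=h_0,h_1,h_2,\dots$. The *candidates* of this rollout are its prefixes followed by one freely chosen action:

$$C(h)=\{h_ib:\ 0\le i<N,\ b\text{ any action}\}.$$

**Lemma 1** *(rewinding form of the operator)* For all $h$ and $k\ge0$,

$$W_{k+1}(h)=\mathbb E\inf_{g\in C(h)}W_k(g),\qquad 0\le e_k\le\gamma^k\Delta.$$

So $k$ iterations compute the value of a $k$-round game. In each round the player sees a rollout and rewinds to one of its candidates. Any strategy bounds the error of GM-VI, including a strategy that uses quantities the algorithm cannot observe. Ours will use the conditional probability of the following event.

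**Condition 1** *(success probability)* Given $\epsilon\ge0$ and an integer $T\ge1$, call a history of depth $T$ *successful* if

$$R(h)+\gamma^T\Delta\cdot\mathbf 1[s_T\text{ is not terminal}]\le\epsilon.$$

The first $T$ behavior actions from the root form a successful history with probability at least $p>0$.

For an episode that has ended by step $T$, success means that its return is within $\epsilon$ of $Q^*(s_0,a_0)$. The probability is summed over all successful histories, so it can be exponentially larger than that of any single one.

A corridor shows what answer to expect. The behavior walks toward the goal but makes about $\mathrm{Poi}(\Lambda)$ slips, and each slip causes a delay of $N$ steps. If the corridor is short compared with $N$, the behavior arrives within $JN$ steps exactly when it slips fewer than $J$ times. A backup cannot see past a delay, so each round advances only to the next slip. The error after $k$ rounds is then about $F_k(\Lambda)$. We show next that no deterministic MDP is worse.

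## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A. For $J\ge1$ and $p\in(0,1]$, let $\Lambda_J(p)$ solve $F_J(\Lambda)=1-p$. In particular, $\Lambda_1(p)=\ln(1/p)$.

### 4.1 CONVERGENCE SPEED

Our potential functions are $\Phi_{k,j}=F_k\circ F_j^{-1}$ on $[0,1)$, for $1\le j\le k$.

**Lemma 2** *(Poisson potentials)*

1) $\Phi_{k,j}$ is nondecreasing, convex and continuously differentiable.

2) If $k>j$, its tangent at $F_j(\lambda)$ takes the value $F_{k-1}(\lambda)$ at $F_{j-1}(\lambda)$.

3) If $j\ge2$, then $\Phi_{k-1,j-1}\le\Phi_{k,j}$.

**Theorem 1** *(Poisson bound)* In a deterministic MDP with $Q^{(0)}\le Q^*$, suppose Condition 1 holds with $T\le JN$ for an integer $J\ge1$. Then for all $k\ge J$,

$$0\le e_k(s_0,a_0)\le\epsilon+\gamma^k\Delta\,F_k\big(\Lambda_J(p)\big).\tag{2}$$

For optimal behavior, take $p=1$, $J=k$, $T=kN$ and $\epsilon=\gamma^{kN}\Delta$. This recovers the rate $\gamma^N$ of [GM, Theorem 4]. If Condition 1 holds at every root, (2) bounds the supremum norm.

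**Corollary 1** *(iteration counts)* Write $L=\ln(1/p)$.

1) Under the assumptions of Theorem 1, $\Lambda=\Lambda_J(p)\le J+\sqrt{2JL}+L$. For $\delta\in(0,1)$, the root error is at most $\epsilon+\delta\Delta$ once

$$k\ge\max\Big\{J,\ \Lambda+\sqrt{2\Lambda\ln(1/\delta)}+\ln(1/\delta)\Big\}.$$

2) Let $N=\infty$. In place of Condition 1, suppose the full behavior return is at least $Q^*(s_0,a_0)-\epsilon$ with probability at least $p$. Then $e_k(s_0,a_0)\le\epsilon+\gamma^k\Delta F_k(L)$ for all $k\ge1$.

### 4.2 LOWER BOUNDS

The factor $F_k(\Lambda_J(p))$ in (2) cannot be replaced by any smaller function of $(p,J,k)$.

**Theorem 2** *(matching example)* Fix $p\in(0,1)$, $J\ge1$ and $\delta>0$. Let $N$ be finite and sufficiently large, or let $N=\infty$ and $J=1$. There are a two-action goal task, a discount, a behavior and a root with the following property. For $Q^{(0)}=0$ we have $\Delta=1$, Condition 1 holds with $\epsilon=\delta$ and some $T\le JN$, and

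$$e_k(s_0,a_0)\ge F_k\big(\Lambda_J(p)\big)-\delta\qquad\text{for all }k\ge1.$$

The Poisson curve also describes every goal task in which no single action helps much, provided $N=\infty$ and $\gamma$ is near 1.

**Theorem 3** *(bounds for each goal task)* In a goal task with $Q^{(0)}=0$, let $\rho(s)$ be the probability that $\mu$ reaches the goal from $s$. Suppose $\rho(\mathcal T(s,a))\le\kappa\rho(s)$ for all $s,a$, and let $L=-\ln\rho(\mathcal T(s_0,a_0))<\infty$ with $s_0$ nonterminal. For all $N$, $\gamma$ and $k\ge1$,

$$Q^{(k)}(s_0,a_0)\le1-F_k\big((L-(k-1)\ln\kappa)^+\big).$$

For $N=\infty$, we also have $\liminf_{\gamma\to1}Q^{(k)}(s_0,a_0)\ge1-F_k(L)$.

### 4.3 SAMPLED BACKUPS

In *sampled GM-VI*, every pair receives $m$ trajectories of length $N$ in each iteration. Its new value is the largest return $G_M^{Q^{(k)}}$ along any of them. This is the tabular update of Wang et al. (2021), with renewed data. Each trajectory is, independently with probability $w$, a fresh rollout of $\mu$. Otherwise it may be any trajectory from that pair, such as a replayed or currently greedy one.

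**Theorem 4** *(sampled and mixed data)* In a deterministic MDP with $Q^{(0)}\le Q^*$, suppose Condition 1 holds with $T\le N$. Let $\xi_1,\xi_2,\dots$ be independent copies of the maximum of $\mathrm{Bin}(m,w)$ independent standard exponentials, where an empty maximum is 0. Sampled GM-VI satisfies $e_k\ge0$ and

$$\mathbb E\,e_k(s_0,a_0)\le\epsilon+\gamma^k\Delta\Pr\big(\xi_1+\dots+\xi_k\le\ln(1/p)\big).$$

The bound for $m=1$ also holds for the iterates of $\mathcal G^N_{\mathcal P}$ whenever $\mathcal P(\mu)\ge w$.

For $w=1$ we have $\mathbb E\xi_1=H_m=\sum_{i\le m}1/i$. So for fixed $m$ and $p\to0$, $(1+o(1))\ln(1/p)/H_m$ iterations give expected error $\epsilon+o(1)\Delta$.

To compare with other algorithms, define a *local rule* as follows. Each pair has an unbounded memory cell containing its estimate, initialized without knowledge of the rewards. In each iteration all cells are rewritten simultaneously. The new content of a cell is any randomized function of $m$ fresh complete rollouts from its pair and the old cells at the states they visit. The rule may know the transitions, $\mu$ and the iteration number, so importance sampling is allowed.

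**Theorem 5** *(limit for all local rules)* Let $n\ge1$ and $B_m=\lceil\log_2m\rceil+3$. There are two deterministic tasks, differing only in rewards, in which a uniformly random rollout from the root is optimal and ends within $n+2$ steps with probability at least $p=2^{-n}$. For every local rule and every $k<n/B_m$, the expected absolute root error on one of them is at least

$$\frac{\gamma^{n+1}}2\Big(1-\frac{2k}{(n-kB_m)^2}\Big).$$

With $\gamma$ close enough to 1, error below $1/4$ therefore requires $(1-o(1))\log_2(1/p)/B_m$ iterations. The asymptotic ratio of the upper and lower counts is $B_m\ln2/H_m$, which tends to 1 as $m\to\infty$. It is always below 2.1, by direct evaluation for $m\le3$ and by $B_m\ln2<H_m+2.2$ for $m\ge4$.

| Result | Requirement on the behavior | Error after $k$ iterations |
|---|---|---|
| [GM], general case | none | $\gamma^k\Delta$ |
| [GM], Theorem 4 | optimal everywhere | $\gamma^{kN}\Delta$ |
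| Wang et al. (2021), Greedy-Step | from each state, some policy is optimal for $n<N$ steps | $\gamma^{k(n+1)}\Delta$ |
| Theorem 1 | succeeds within $JN$ steps with probability $p$ | $\epsilon+\gamma^k\Delta F_k(\Lambda_J(p))$ at the root, $k\ge J$ |

Table 1: Guarantees in deterministic MDPs with $Q^{(0)}\le Q^*$.

## 5 AN EXAMPLE: THE VALUE OF HINDSIGHT

How much of this speed comes from choosing the step size after seeing the trajectory?

**Setup.** Take the goal task on $\{0,\dots,n\}$, $n\ge2$, with actions $\pm1$, terminal endpoints and goal $n$. Let $\mu$ be uniform and $\gamma=1-n^{-3}$.

Call a sequence of value functions *non-anticipating* if $q_0=0$ and $q_{k+1}(s,a)\le\sup_M\mathbb EG_M^{q_k}$. The supremum is over finite, possibly randomized stopping times $M\ge1$ that may see $a_t$ before deciding whether $M=t$. With $\mu$ as the only behavior and exact expectations, this covers:

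- one-step and uncorrected multi-step backups;
- the Greedy-Step and Highway operators of Section 2.2;
- Watkins's Q($\lambda$) (Watkins, 1989), and Retrace with a deterministic greedy target (Munos et al., 2016).

**Theorem 6** *(exponential separation)* On this task, GM-VI with $N=\infty$ and $Q^{(0)}=0$ satisfies

$$\|Q^*-Q^{(k)}\|_\infty\le1/n+F_k\big(\ln(3n/2)\big).$$

Every non-anticipating sequence satisfies $\|Q^*-q_k\|_\infty\ge1-(2k+2)/n$.

**Discussion.** To reach value error $1/2$, GM-VI needs at most $(1+o(1))\ln n$ iterations, and the other methods need at least $n/4-1$. The position is a martingale, so stopping gains only a constant number of steps in expectation. Its running maximum gains much more.

## 6 CONCLUSION

In deterministic MDPs with pessimistic initialization, a Poisson tail bounds the error of GM-VI, and it is the best possible factor depending only on $(p,J,k)$. We do not claim sharpness for a fixed small $N$ or a fixed discount. Our counts refer to synchronous tabular sweeps and a fixed behavior, or a fixed component of the data. Function approximation and online exploration remain outside the analysis.

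## REFERENCES

A. A. Abraham, L. X. Shi, and C. Finn. Long-horizon Q-learning: Accurate value learning via n-step inequalities. arXiv:2605.05812, 2026.

D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *FOCS*, 1994.

Anonymous. Greedy multi-step off-policy reinforcement learning. Manuscript under double-blind review, n.d.

A. Azarmehr, S. Behnezhad, and A. Ghafari. Caterpillar of thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784, 2026.

J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. In *Séminaire de Probabilités XIII*, 1979.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C.-E. Bréhier, T. Lelièvre, and M. Rousset. Analysis of adaptive multilevel splitting algorithms in an idealized case. *ESAIM: Probability and Statistics*, 2015. arXiv:1405.1352.

A. Ghanem and M. Ghogho. Upper-expectile multi-step Q-learning for off-policy reinforcement learning. arXiv:2608.02034, 2026.

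A. Guyader, N. Hengartner, and E. Matzner-Løber. Simulation and estimation of extreme quantiles and extreme probabilities. *Applied Mathematics and Optimization*, 2011.

F. S. He, Y. Liu, A. G. Schwing, and J. Peng. Learning to play in a day: Faster deep reinforcement learning by optimality tightening. In *ICLR*, 2017.

R. Munos, T. Stepleton, A. Harutyunyan, and M. Bellemare. Safe and efficient off-policy reinforcement learning. In *NeurIPS*, 2016.

Y. Wang, Q. Wu, P. He, and X. Tan. Greedy-step off-policy reinforcement learning. arXiv:2102.11717, 2021.

Y. Wang, M. Strupl, F. Faccio, Q. Wu, H. Liu, M. Grudzień, X. Tan, and J. Schmidhuber. Highway reinforcement learning. arXiv:2405.18289, 2024.

C. Watkins. *Learning from Delayed Rewards*. PhD thesis, University of Cambridge, 1989.

R. Wright, S. Loscalzo, P. Dexter, and L. Yu. Exploiting multi-step sample trajectories for approximate value iteration. In *ECML PKDD*, 2013.

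H. Xu, P. Srivastava, X. Liu, S. Agarwal, and A. Zhang. Horizon-scalable Q-learning. arXiv:2611.10987, 2026.

H. Yang, J. Park, N. Jeong, and D. Lee. Lifted Bellman linear programming for offline reinforcement learning. arXiv:2609.24489, 2026.

## A THEOREM PROOFS

**Proof of Lemma 1:** By determinism, every trajectory satisfies

$$Q^*(s_t,a_t)=r(s_t,a_t)+\gamma d(s_{t+1},a_{t+1})+\gamma Q^*(s_{t+1},a_{t+1}).$$

Telescoping, with the last action replaced by $b$, gives

$$Q^*(s_0,a_0)-G_M^{Q^{(k)}}=\min_b\Big[\sum_{t=1}^{M-1}\gamma^td(s_t,a_t)+\gamma^M\big(d(s_M,b)+e_k(s_M,b)\big)\Big].\tag{3}$$

Apply (3) to a rollout from the last pair of $h$. Take the infimum over $M$ and then the expectation, multiply by $\gamma^{|h|}$, and add $R(h)$. This gives the recursion.

If $e_k\ge0$, then (3) is nonnegative, so $e_{k+1}\ge0$. Choosing $M=1$ and an optimal $b$ gives $e_{k+1}\le\gamma\|e_k\|_\infty$. □

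**Proof of Lemma 2:** Let $\pi_i(\lambda)=e^{-\lambda}\lambda^i/i!$, so that $F_i'=\pi_{i-1}=F_{i-1}-F_i$.

1) The chain rule gives

$$\Phi_{k,j}'(F_j(\lambda))=\frac{(j-1)!}{(k-1)!}\lambda^{k-j}.$$

This is nonnegative and nondecreasing, and it extends continuously to $\lambda=0$.

2) The value of the tangent is $F_k(\lambda)+\Phi_{k,j}'(F_j(\lambda))\pi_{j-1}(\lambda)=F_k(\lambda)+\pi_{k-1}(\lambda)=F_{k-1}(\lambda)$.

3) Both sides vanish at 0. Otherwise write the argument as $F_j(\lambda)=F_{j-1}(\lambda')$ with $\lambda,\lambda'>0$. Let $Z\sim\mathrm{Poi}(\lambda)$, $Z'\sim1+\mathrm{Poi}(\lambda')$ and $\beta_i=\Pr(Z'=i)-\Pr(Z=i)$. Then $\sum_{i<j}\beta_i=\sum_{i\ge j}\beta_i=0$.

The ratio $\Pr(Z'=i)/\Pr(Z=i)$ is proportional to $i(\lambda'/\lambda)^i$, which is unimodal in $i$. Hence $\{i:\beta_i>0\}$ is an interval. Since $\beta_0<0$, this interval contains a point below $j$.

So on $i\ge j$, any positive terms precede all the others. These terms sum to zero, so each tail sum is nonpositive. In particular, $F_{k-1}(\lambda')-F_k(\lambda)=\sum_{i\ge k}\beta_i\le0$. □

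**Proof of Theorem 1:** For $|h|\le T$, let $f(h)$ be the probability that the behavior's extension of $h$ to depth $T$ is not successful. For every history define

$$u_k(h)=\frac{(W_k(h)-\epsilon)^+}{\gamma^{|h|+k}\Delta}.$$

Lemma 1 gives three facts.

- **(a)** $u_{k+1}(h)\le\mathbb E\inf_{g\in C(h)}u_k(g)$, because every candidate has depth at least $|h|+1$.
- **(b)** If $f(h)<1$, then $u_k(h)\le1$. Indeed $h$ has a successful extension, so $R(h)\le\epsilon$.
- **(c)** If $h$ is successful, then $u_k(h)=0$, because $e_k\le\Delta$ and $e_k$ vanishes at terminal states.

We prove the following by induction on $k$:

$$u_k(h)\le\Phi_{k,j}(f(h))\quad\text{whenever }1\le j\le k,\ \ T-jN\le|h|\le T,\ \ f(h)<1.\tag{4}$$

Taking $h=\emptyset$ and $j=J$ then proves the theorem, since $f(\emptyset)\le1-p$.

If $|h|=T$, (4) follows from (c). Otherwise consider a rollout $h_0,\dots,h_\ell$ with $\ell=\min(N,T-|h|)$.

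*Step 1: a supermartingale.* Set

$$x_i=f(h_i),\qquad y_0=x_0,\qquad y_{i+1}=\min\{y_i,\ \min_bf(h_ib)\}.$$

The sequence $x_i$ is a martingale. The number $y_{i+1}$ is determined by $h_i$. Moreover $y_{i+1}\le y_i\le x_i$ and $y_i<1$.

Write $\Phi=\Phi_{k,j}$ and $U(x,y)=\Phi(y)+\Phi'(y)(x-y)$. By Lemma 2(1), on the region $y\le x$ this function is nonnegative and nondecreasing in each argument. It is affine in $x$, so

$$\mathbb E[U(x_{i+1},y_{i+1})\mid h_i]=U(x_i,y_{i+1})\le U(x_i,y_i).$$

With $x=x_\ell$ and $y=y_\ell$, we obtain $\mathbb EU(x,y)\le\Phi(f(h))$. By (a), it now suffices to find in every rollout a candidate with $u_{k-1}\le U(x,y)$.

*Step 2: two candidates.* Since $\min_bf(hb)\le f(h)$, some candidate $g$ has $f(g)=y$. The endpoint $h_\ell$ is also a candidate. If $x<1$, then

$$u_{k-1}(h_\ell)=0\ \text{ for }j=1,\qquad u_{k-1}(h_\ell)\le\Phi_{k-1,j-1}(x)\ \text{ for }j\ge2.\tag{5}$$

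For $j=1$, this is (c), since $|h_\ell|=T$. For $j\ge2$, it is the induction hypothesis, since $|h_\ell|\ge T-(j-1)N$.

*Step 3: the case $k=j$.* Here $\Phi$ is the identity and $U(x,y)=x$. If $x=1$, choose $g$ and use (b). If $x<1$, choose $h_\ell$ and use (5). For $k=1$ this uses no induction hypothesis, so it also proves the base case.

*Step 4: the case $k>j$.* Write $y=F_j(\lambda)$ and put $x^*=F_{j-1}(\lambda)\ge y$. Lemma 2(2) gives $U(x^*,y)=F_{k-1}(\lambda)$.

If $x\ge x^*$, choose $g$. By the induction hypothesis,

$$u_{k-1}(g)\le\Phi_{k-1,j}(y)=F_{k-1}(\lambda)\le U(x,y).$$

If $x<x^*$, then $x<1$, and we choose $h_\ell$. For $j=1$, (5) finishes the argument. For $j\ge2$, compare the convex function $\Phi_{k-1,j-1}$ with the affine function $U(\cdot,y)$ on $[y,x^*]\subset[0,1)$. At $x^*$ both equal $F_{k-1}(\lambda)$. At $y$ the first is at most the second, by Lemma 2(3). Hence $\Phi_{k-1,j-1}(x)\le U(x,y)$, and (5) completes the induction. □

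**Proof of Corollary 1:** 1) Let $X$ be a Poisson or unit-scale gamma variable with mean $v$. Then $\ln\mathbb Ee^{\theta(X-v)}\le v\theta^2/(2(1-\theta))$ for $0<\theta<1$. Consequently $\Pr(X\ge v+\sqrt{2vt}+t)\le e^{-t}$ (Boucheron et al., 2013, Section 2.4). Apply this to $\Gamma_J$ with $t=L$, using $\Pr(\Gamma_J>\Lambda)=p$. Then apply it to $\mathrm{Poi}(\Lambda)$ with $t=\ln(1/\delta)$.

2) The full return equals $Q^*(s_0,a_0)-\sum_{t\ge1}\gamma^td(s_t,a_t)$. So for every $T$, Condition 1 holds with tolerance $\epsilon+\gamma^T\Delta$. Apply Theorem 1 with $J=1$ and let $T\to\infty$. □

**Proof of Theorem 2:** *Construction.* Take states $c_{n+1},\dots,c_0$ and actions *go* and *slip*. At $c_0$ both actions enter the goal. At $c_i$ with $i\ge1$, *go* leads to $c_{i-1}$. The action *slip* leads through a private path of $N$ delay states and then to $c_{i-1}$. Actions have no effect on that path. If $N=\infty$, replace the path by a terminal trap.

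The behavior slips with probability $\lambda/n$. The root is $(c_{n+1},go)$, whose optimal value is $\gamma^{n+1}$.

*Bound on the iterates.* Give $c_i$ level $i$, its delay states or trap level $i-1$, and the goal level 0. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $\lambda/n$. Put

$$\chi_k(z)=\Pr\Big(\sum_{i=1}^k(1+\zeta_i)\ge z\Big).$$

This function is nonincreasing and equals 1 for $z\le0$. We claim that $Q^{(k)}(s,a)\le\chi_k(z)$ whenever $s$ has level $z$. This holds for $k=0$.

In a rollout from $(s,a)$, the first action lowers the level by at most one. The behavior's decisions up to and including its first slip lower it by at most $\zeta$. After that slip, the rest of the lookahead stays in the delay path or trap. So all of $s_1,\dots,s_N$ have level at least $z'=z-1-\zeta$.

If $z'\le0$, every return is at most $1=\chi_k(z')$. Otherwise no reward is collected, and every return is at most $\chi_k(z')$ by induction. Thus $Q^{(k+1)}(s,a)\le\mathbb E\chi_k(z-1-\zeta)=\chi_{k+1}(z)$, which proves the claim.

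*Choice of parameters.* Let $\Lambda=\Lambda_J(p)$. Since $e_k\ge0$, only the finitely many $k$ with $F_k(\Lambda)>\delta$ matter. Choose $\lambda\in(0,\Lambda)$ with $F_k(\lambda)\ge F_k(\Lambda)-\delta/3$ for these $k$.

As $n\to\infty$, $\lambda\zeta/n$ converges in law to a standard exponential. Hence

$$\chi_k(n+1)\to1-F_k(\lambda),\qquad\Pr(\mathrm{Bin}(n,\lambda/n)<J)\to1-F_J(\lambda)>p.$$

Fix $n$ so that the first quantity is within $\delta/3$ of its limit for these $k$, and the second exceeds $p$.

For finite $N\ge n+2$, let $T=JN$. For $N=\infty$ and $J=1$, let $T=n+2$. Choose $\gamma$ with $1-\gamma^T\le\delta/3$. A rollout with fewer than $J$ slips reaches the goal by time $T$ with regret at most $1-\gamma^T$, so Condition 1 holds. Finally,

$$e_k(c_{n+1},go)\ge\gamma^{n+1}-\chi_k(n+1)\ge F_k(\Lambda)-\delta.\qquad\square$$

**Proof of Theorem 3:** The goal is absorbing, so $\kappa\ge1$. Let $\phi_k(x)=\Pr(x\kappa^{k-1}e^{\Gamma_k}\ge1)$. This function is nondecreasing and equals 1 for $x\ge1$. The first assertion follows from $Q^{(k)}(s,a)\le\phi_k(\rho(\mathcal T(s,a)))$, which we prove by induction.

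For $k=1$, we have $\phi_1(x)=\min(x,1)$, and a return is nonzero only if the goal is reached.

For the induction step, every return satisfies $G_M^{Q^{(k)}}\le\phi_k(\kappa\rho(s_M))$. If $s_M$ is the goal, the right side is 1. Otherwise no reward has been collected, and the induction hypothesis applies.

The sequence $(\rho(s_t))_{t\ge1}$ is a nonnegative martingale. Ville's inequality gives $\Pr(\sup_t\rho(s_t)\ge y)\le\rho(s_1)/y$. So the supremum is stochastically at most $\rho(s_1)e^X$, with $X$ standard exponential. Therefore

$$Q^{(k+1)}(s,a)\le\mathbb E\phi_k(\kappa\rho(s_1)e^X)=\phi_{k+1}(\rho(s_1)).$$

For the second assertion, fix $\epsilon\in(0,1)$. As $\gamma\to1$, $Q^*(s_0,a_0)\to1$, and the probability of a return of at least $1-\epsilon$ tends to $e^{-L}$. Apply Corollary 1(2), and then let $\epsilon\to0$. □

**Proof of Theorem 4:** Identity (3) holds for every trajectory, so $0\le e_k\le\gamma^k\Delta$ surely.

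Let $C'(h)$ consist of the one-step extensions $hb$ and the candidates of the fresh rollouts of $\mu$ in iteration $k+1$. All of these are available to the update, and $C'(h)$ is independent of $Q^{(k)}$. With $\overline W_k=\mathbb EW_k$, it follows that

$$\overline W_{k+1}(h)\le\mathbb E\inf_{g\in C'(h)}\overline W_k(g).$$

The same inequality, with $m=1$, holds for $\mathcal G^N_{\mathcal P}$. Define $u_k$ from $\overline W_k$. Then facts (a)–(c) hold with $C'$ in place of $C$.

Let $L(h)=-\ln(1-f(h))$ and $\psi_k(z)=\Pr(\xi_1+\dots+\xi_k\le z)$. We show that $u_k(h)\le\psi_k(L(h))$ whenever $f(h)<1$. The cases $k=0$ and $|h|=T$ follow from (b) and (c).

Let $|h|<T$. Give a fresh rollout the score $S=-\infty$ if its depth-$T$ history is successful. Otherwise let $S$ be the least value of $L$ among its candidates of depth at most $T$. We claim that

$$\Pr(S\le z)\ge e^{z-L(h)}\qquad\text{for }z\le L(h).\tag{6}$$

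For $z<0$, this holds because success has probability $e^{-L(h)}$. For $z\ge0$, let $\tau$ be the first $i<T-|h|$ such that some $h_ib$ has $L(h_ib)\le z$. Success forces $\tau<\infty$. On $\{\tau<\infty\}$ we have $S\le z$ and $L(h_\tau)\ge z$. Thus

$$e^{-L(h)}=\mathbb E[e^{-L(h_\tau)};\tau<\infty]\le e^{-z}\Pr(S\le z),$$

which proves (6). So $S$ is stochastically at most $L(h)-X$, with $X$ standard exponential.

Let $S^*$ be the minimum of $L(h)$ and all the scores. By independence, $S^*$ is stochastically at most $L(h)-\xi_{k+1}$. If $S^*=-\infty$, then $C'(h)$ contains a successful history, because $T\le N$. Otherwise it contains a candidate $g$ with $L(g)\le S^*$, using $\min_bL(hb)\le L(h)$ when there is no fresh rollout. In both cases some candidate has $u_k\le\psi_k(S^*)$. Hence

$$u_{k+1}(h)\le\mathbb E\psi_k(L(h)-\xi_{k+1})=\psi_{k+1}(L(h)).$$

Taking $h=\emptyset$ completes the proof. □

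**Proof of Theorem 5:** Use the corridor of Theorem 2 with terminal traps and uniform behavior. The reward at $c_0$ is 1 in one task and 0 in the other. The optimal root values differ by $\gamma^{n+1}$. A rollout from the root makes no slip with probability $2^{-n}$.

Run the rule on both tasks with the same actions and random coins. Put $I_0=0$. Let $I_{k+1}$ be the largest of $I_k$ and those $i$ for which a rollout from $(c_i,go)$ in iteration $k+1$ visits $c_{I_k}$.

After $k$ iterations, the two runs have identical cells at terminal states and at every $c_i$ with $i>I_k$. Indeed, for $i>I_{k+1}$, the rollouts from $c_i$ see only zero rewards and cells that agreed after iteration $k$.

A rollout from $(c_{I_k+t},go)$ reaches $c_{I_k}$ with probability $2^{1-t}$. For integers $j\ge0$, a union bound gives

$$\Pr(I_{k+1}-I_k>j\mid\text{past})\le\sum_{t>j}m2^{1-t}=m2^{1-j}\le2^{B_m-2-j}.$$

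So each increment is conditionally dominated by $B_m-2+Y$, where $Y$ is geometric on $\{1,2,\dots\}$ with parameter $1/2$. This variable has mean $B_m$ and variance 2. Chebyshev's inequality for the dominating independent sum gives $\Pr(I_k>n)\le2k/(n-kB_m)^2$.

When $I_k\le n$, the two root estimates coincide, so their absolute errors add up to at least $\gamma^{n+1}$. Taking expectations proves the bound. □

**Proof of Theorem 6:** *Upper bound.* Terminal pairs, and the pair leading to 0, have zero error. For any other pair let $i\ge1$ be its successor. Let $X_t$ be simple random walk from $i$, and let $\tau$ be its absorption time.

Optional stopping for $X_t$ and $X_t^3-3tX_t$ gives

$$\Pr(X_\tau=n)=\frac in,\qquad\mathbb E[\tau;X_\tau=n]=\frac{i(n^2-i^2)}{3n}.$$

By Markov's inequality, $\Pr(X_\tau=n,\ \tau\le n^2)\ge2i/(3n)\ge2/(3n)$. On this event the return is at least $\gamma^{n^2}\ge1-1/n$. Apply Corollary 1(2) with $\epsilon=1/n$ and $\Delta=1$.

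*Lower bound.* We show by induction that $q_k(s,a)\le(s+2k)/n$. This holds for $k=0$. Given the bound for $k$, we have $G_M^{q_k}\le(s_M+2k)/n$, including when $s_M$ is terminal.

The sequence $(s_{t+1})_{t\ge0}$ is a bounded martingale in the filtration generated by $a_1,\dots,a_t$ and the independent coins of the stopping rule. Therefore

$$\mathbb Es_M\le\mathbb Es_{M+1}+1=s_1+1\le s_0+2,$$

which completes the induction. At the pair $(1,+1)$, we have $Q^*=\gamma^{n-2}\ge1-1/n$ and $q_k\le(1+2k)/n$. □
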